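# What State Dependence Buys in a Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subjective expected utility maximizer with state-dependent utility faces finitely many states and holds finitely many weak preferences between bets at every wealth. I show that some agent with state-independent utility and constant absolute risk aversion (CARA) holds them too. Under risk aversion, such agents also settle which bets she must reject, up to a fee that depends on the observed choices but not on the bet. There is no analogous result for the bets she must accept.

> *Plus ça change, plus c'est la même chose.*
> Alphonse Karr

## 1 Introduction

"The old-established way of measuring a person's belief is to propose a bet," writes Ramsey (1931). State-dependent utility defeats this method. Halve the weight on a state and double the utility there, and no choice changes.

Whitmeyer (2024) brings this freedom to bear on the paradox of Rabin (2000), in which a risk-averse decision-maker (DM) who declines a small favorable gamble at every wealth must decline absurdly attractive large ones. He shows that with subjective probabilities, rejecting one bet commits the DM only to rejecting bets with larger losses and worse odds. To the objection that further choices would reveal her belief and restore Rabin's setting, he replies that state dependence keeps the belief hidden.

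The belief does stay hidden. But does that protect the DM? This paper asks how much state dependence buys once we have seen many choices. I take a finite state space and an arbitrary finite *record* of weak preferences, each held at every wealth. The record may contain rejections, acceptances, indifferences and comparisons between risky bets.

For explaining the record, state dependence buys nothing. If any DM fits the record, so does a state-independent CARA DM (Theorem 2.3). For escaping calibration, it buys at most a fixed fee. If all the risk-averse CARA DMs who fit the record reject a bet, then every risk-averse DM who fits it rejects that bet once the fee is charged (Theorem 2.6). One fee serves for all bets, however large. This yields a formula for the highest price the DM could pay for any bet, accurate to within the fee. It also identifies the records that restore Rabin's paradox and the exact exponential rate at which they force marginal utility to fall.

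With known probabilities, Zambrano (2008) and Balter, Chau and Schweizer (2022) sharpen Rabin's bounds, Safra and Segal (2008) carry calibration beyond expected utility, and CARA is the benchmark for rejections at all wealths in Aumann and Serrano (2008) and Hart (2011). It is classical that an expected utility maximizer is CARA if *all* her preferences are independent of wealth (Pfanzagl, 1959; Pratt, 1964), and Caradonna and Chambers (2024) study tests of such invariance. Here only finitely many preferences are invariant, and the DM may be far from CARA. Data from budget sets, in contrast, do distinguish state-dependent from state-independent utility (Echenique and Saito, 2015).

The closest technical antecedent is Mu, Pomatto, Strack and Tamuz (2024). They show that if all CARA agents, including the limiting ones, strictly rank two bounded lotteries the same way, then some bounded background risk turns the ranking into first-order dominance. My smoothing step is a version of their result and of Pólya (1928). The additional difficulty here is that the belief is unknown, and different CARA agents are refuted by different combinations of choices. The dominance condition in Theorem 2.3 is in the spirit of Border (1992) and Rabin and Weizsäcker (2009). Related questions about shift-invariant inequalities on a lattice arise for positive polynomials (Einsiedler, Mouat and Tuncel, 2003) and for program termination (Tiwari, 2004; arXiv:2612.11770). I allow arbitrary real payoffs, and the proofs use none of these results.

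## 2 The Formal Setting

The state space $\Theta$ is finite. A *bet* is a vector $x\in\mathbb R^\Theta$ of monetary payoffs. The safe option is $s=0$, the bet $\mathbf e_\theta$ pays $1$ in state $\theta$ and $0$ otherwise, and $x-c$ is the bet $x$ with $c$ deducted in every state.

A DM has a belief $\mu\in\Delta(\Theta)$ and strictly increasing utility functions $u_\theta\colon\mathbb R\to\mathbb R$. At wealth $w$,
$$
y\succeq_w z\quad\Longleftrightarrow\quad \sum_\theta\mu_\theta u_\theta(w+y_\theta)\ \ge\ \sum_\theta\mu_\theta u_\theta(w+z_\theta).
$$
She is *risk averse* if every $u_\theta$ is weakly concave. She is *CARA*, with coefficient $a\in\mathbb R$, if $u_\theta(w)=\int_0^w e^{-at}\,dt$ in every state. A CARA DM's preferences do not depend on wealth. She is risk averse when $a\ge0$ and *risk neutral* when $a=0$.

**Definition 2.1.** A **record** is a finite nonempty list $(y^i,z^i)_{i\in I}$ of pairs of bets. A DM **fits** the record on $W\subseteq\mathbb R$ if $y^i\succeq_w z^i$ for all $i\in I$ and $w\in W$. When no set is mentioned, $W=\mathbb R$.

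**Definition 2.2.** The record is **dominated** if there is a random pair $(\iota,\omega)\in I\times\mathbb R$, with $\omega$ bounded, such that for every $\theta$ the distribution of $\omega+z^\iota_\theta$ first-order stochastically dominates, and differs from, that of $\omega+y^\iota_\theta$.

In words, we can draw a question and a wealth at random so that the DM's answers are worse than the opposite answers in every state.

**Theorem 2.3.** *For any record, the following are equivalent.*

1. *Some DM fits the record.*
2. *For every $L$, some DM fits the record on an interval of length $L$.*
3. *The record is not dominated.*
4. *Some CARA DM fits the record.*

*Statements 1, 2 and 4 are also equivalent when the DMs in them are required to be risk averse.*

We turn to calibration. The next definition is Whitmeyer's, with a record in place of one rejection.

**Definition 2.4.** **The safe option must remain optimal** against $x$ if every risk-averse DM who fits the record has $s\succeq_w x$ for all $w$.

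**Definition 2.5.** The bet $x$ is **revealed worse** if two conditions hold.

- *Actuarial worsening:* for some $\lambda_i\ge0$,
$$
x\le\sum_{i\in I}\lambda_i(z^i-y^i). \tag{1}
$$
- *Exposure:* every risk-averse CARA DM who fits the record gives positive probability to $\{\theta:x_\theta\le0\}$.

**Theorem 2.6.** *For every record there is a fee $c\ge0$ such that, for every bet $x$, each of the following statements implies the next.*

1. *The safe option must remain optimal against $x$.*
2. *Every risk-averse CARA DM who fits the record weakly prefers $s$ to $x$.*
3. *The bet $x$ is revealed worse.*
4. *The safe option must remain optimal against $x-c$.*

*In fact, statement 3 implies $s\succeq_w x-c$ for every risk-averse DM who fits the record on $[w-c,\,w+\bar x]$, where $\bar x=\max\{0,\max_\theta x_\theta\}$.*

Some discussion may help before the proofs. Suppose there are two states and the record is a single rejection, of a bet that wins $\alpha$ or loses $\beta$. For a bet that wins $\hat\alpha$ or loses $\hat\beta$ in the same states, (1) reads $\hat\alpha/\hat\beta\le\alpha/\beta$, which is Whitmeyer's actuarial worsening. Exposure is automatic. The fee stands in for his other condition, $\hat\beta\ge\beta$.

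In general, each condition in Definition 2.5 supplies one estimate. Actuarial worsening bounds the utility gain from $x$ by a constant times marginal utility, with a constant independent of $x$. Exposure bounds that marginal utility by a constant times the marginal utility in the states where $x$ does not win, evaluated at a somewhat lower wealth. A large enough fee in those states therefore cancels the gain.

The theorem can be restated in terms of prices. Let
$$
Q=\{\mu\in\Delta(\Theta):\mu\cdot y^i\ge\mu\cdot z^i\text{ for all }i\}
$$
be the set of beliefs with which a risk-neutral DM fits the record. Let $\mathcal S$ be the collection of supports of the beliefs of the risk-averse CARA DMs who fit it. With $\max\emptyset=-\infty$, define
$$
p(x)=\max\Big\{\max_{\mu\in Q}\mu\cdot x,\ \ \max_{E\in\mathcal S}\ \min_{\theta\in E}x_\theta\Big\}.
$$

**Corollary 2.7.** *Suppose some risk-averse DM fits the record. For every bet $x$, some risk-averse CARA DM who fits it is willing to pay $p(x)$ for $x$. No risk-averse DM who fits it is willing to pay more than $p(x)+c$ at any wealth.*

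## 3 Proofs of Theorems 2.3 and 2.6

A *step function* is a finite linear combination of indicators of bounded intervals. For a compactly supported function $f$, write $\hat f(a)=\int e^{-at}f(t)\,dt$, and likewise for signed measures. For $i\in I$, let
$$
f_{i\theta}(t)=\mathbf 1\{t<z^i_\theta\}-\mathbf 1\{t<y^i_\theta\}.
$$
A CARA DM with belief $\mu$ and coefficient $a$ weakly prefers $y^i$ to $z^i$ if and only if
$$
\sum_\theta\mu_\theta\hat f_{i\theta}(a)\le0. \tag{2}
$$

For a risk-averse DM, put $v_\theta=\mu_\theta u_\theta$ and $V(x)=\sum_\theta v_\theta(x_\theta)$. Let $m_\theta$ be the right derivative of $v_\theta$, and let $M_E=\sum_{\theta\in E}m_\theta$ and $M=M_\Theta$. Each $m_\theta$ is nonnegative and nonincreasing, and $M>0$. She has $y^i\succeq_w z^i$ if and only if
$$
\sum_\theta\int f_{i\theta}(t)\,m_\theta(w+t)\,dt\le0. \tag{3}
$$

Concavity can be written in the same form. For each $j\in\Theta$, add a *concavity row* with $f_{jj}=\mathbf 1_{[0,1)}-\mathbf 1_{[-1,0)}$ and $f_{j\theta}=0$ for $\theta\ne j$. Every risk-averse DM satisfies (3) in these rows at every wealth. A CARA DM satisfies (2) in all of them if and only if $a\ge0$.

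Both theorems rest on the following theorem of the alternative, proved in Appendix A.

**Lemma 3.1.** *Let $J$ and $E$ be finite nonempty sets, and let $f_{i\theta}$, for $i\in J$ and $\theta\in E$, be step functions. Suppose no pair $(\mu,a)\in\Delta(E)\times\mathbb R$ satisfies (2) for all $i\in J$. Then there are continuous, compactly supported functions $\rho_i\ge0$ with positive integrals such that, for every $\theta\in E$, the function*
$$
g_\theta=\sum_{i\in J}\rho_i*f_{i\theta}
$$
*is nonnegative and has positive integral.*

It gives the estimate that corresponds to exposure.

**Lemma 3.2.** *There are constants $d,\kappa>0$, depending only on the record, with the following property. Let $E\subseteq\Theta$, and suppose no risk-averse CARA DM with $\mu(E)=1$ fits the record. Then every risk-averse DM who fits it on $[w,w+d]$ satisfies*
$$
M(w+d)\le\kappa\,M_{\Theta\setminus E}(w).
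$$

*Proof.* There are finitely many sets $E$, and the property survives increases in $d$ and $\kappa$, so it suffices to treat one set. The empty set is trivial.

Otherwise apply Lemma 3.1 to the rows of the record and the concavity rows, using the states in $E$. Define $g_\theta$ by the same formula for $\theta\notin E$. Translate all the $\rho_i$ by a common amount so that they and all the $g_\theta$ are supported in some interval $[0,d]$.

Take (3) at wealth $w+\tau$, multiply by $\rho_i(\tau)$, integrate over $\tau$, and sum over the rows. This gives
$$
\sum_{\theta\in\Theta}\int_0^d g_\theta(t)\,m_\theta(w+t)\,dt\le0.
$$
Let $\gamma=\min_{\theta\in E}\int g_\theta>0$ and $\Gamma=\max_{\theta\in\Theta}\int|g_\theta|$. Since $g_\theta\ge0$ for $\theta\in E$ and each $m_\theta$ is nonincreasing,
$$
\gamma M_E(w+d)\le\Gamma M_{\Theta\setminus E}(w).
$$
Take $\kappa=1+\Gamma/\gamma$. ∎

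**Proof of Theorem 2.3.** The implications $4\Rightarrow1\Rightarrow2$ are immediate, with or without risk aversion.

$(2\Rightarrow3)$ Suppose the record is dominated. Adding a constant to $\omega$ preserves dominance, so we may assume that $\omega$ lies in an interval on which some DM fits the record. Averaging her inequalities gives
$$
\sum_\theta\mu_\theta\,\mathbb E\,u_\theta(\omega+y^\iota_\theta)\ \ge\ \sum_\theta\mu_\theta\,\mathbb E\,u_\theta(\omega+z^\iota_\theta).
$$
But each $u_\theta$ is strictly increasing, so each expectation on the right strictly exceeds its counterpart on the left. This is a contradiction.

$(3\Rightarrow4)$ Suppose no CARA DM fits the record. Apply Lemma 3.1 with $J=I$ and $E=\Theta$, and rescale so that $\sum_i\int\rho_i=1$. Give $(\iota,\omega)$ the density $\rho_i(w)$. Then
$$
\mathbb P(\omega+z^\iota_\theta>t)-\mathbb P(\omega+y^\iota_\theta>t)=g_\theta(t),
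$$
which is nonnegative and not identically zero. So the record is dominated.

$(2\Rightarrow4$, under risk aversion$)$ Suppose no risk-averse CARA DM fits the record. By Lemma 3.2 with $E=\Theta$, a risk-averse DM who fit it on $[w,w+d]$ would have $M(w+d)\le0$, which is impossible. ∎

Next comes the estimate that corresponds to actuarial worsening. Let $\mathcal K$ be the polyhedral cone of bets that satisfy (1) for some $\lambda\ge0$, and let $b$ be the largest absolute payoff in the record.

**Lemma 3.3.** *There is a constant $A\ge0$, depending only on the record, such that*
$$
V(x)-V(0)\le A\,M(-b)
$$
*for every $x\in\mathcal K$ and every risk-averse DM who fits the record on $[0,\bar x]$.*

*Proof.* **Step 1: averaging over wealth.** Suppose the DM fits the record on $[0,T]$, and let $D_\theta=v_\theta(T)-v_\theta(0)\ge0$. For $|h|\le b$,
$$
\int_0^T\big[v_\theta(w+h)-v_\theta(w)\big]dw=\int_0^h\big[v_\theta(T+t)-v_\theta(t)\big]dt. \tag{4}
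$$
For $|t|\le b$, the increments $v_\theta(T+t)-v_\theta(T)$ and $v_\theta(t)-v_\theta(0)$ have the same sign and are at most $|t|\,m_\theta(-b)$ in absolute value. So the integrand on the right of (4) is within $|t|\,m_\theta(-b)$ of $D_\theta$, and the integral is within $b^2m_\theta(-b)/2$ of $hD_\theta$.

Use this with $h=y^i_\theta$ and with $h=z^i_\theta$. Integrating the inequality $y^i\succeq_w z^i$ over $w\in[0,T]$ then gives
$$
(z^i-y^i)\cdot D\le b^2M(-b). \tag{5}
$$

**Step 2: multiples of one bet.** Fix $r\in\mathcal K$, with weights $\lambda_i$ as in (1), and let $t>0$. If $r\le0$, then $V(tr)\le V(0)$, and we set $A(r)=0$.

Otherwise let $\delta$ be the smallest positive coordinate of $r$, put $T=t\delta$, and suppose the DM fits the record on $[0,T]$. No coordinate of $tr$ lies in $(0,T)$. Outside that interval $v_\theta$ lies below the extension of its chord, so $v_\theta(tr_\theta)-v_\theta(0)\le r_\theta D_\theta/\delta$. By (1) and (5),
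$$
V(tr)-V(0)\le\frac{r\cdot D}{\delta}\le A(r)\,M(-b),\qquad A(r)=\frac{b^2\sum_i\lambda_i}{\delta}.
$$
The constant $A(r)$ does not depend on $t$.

**Step 3: all bets.** The intersection of $\mathcal K$ with a closed orthant is a polyhedral cone. Fix a finite set of generators for each of these cones, and let $A$ be the sum of $A(r)$ over all the generators.

Any $x\in\mathcal K$ is a sum $\sum_jt_jr^j$, where $t_j>0$ and the $r^j$ are distinct generators from one orthant. Since the terms have the same signs, every $T$ that Step 2 requires is at most $\bar x$. A concave function vanishing at $0$ is subadditive on $[0,\infty)$ and on $(-\infty,0]$. Hence
$$
V(x)-V(0)\le\sum_j\big[V(t_jr^j)-V(0)\big]\le A\,M(-b).\qquad∎
$$

**Proof of Theorem 2.6.** Set $c=b+d+\kappa A$. The implication $1\Rightarrow2$ is immediate.

$(2\Rightarrow3)$ If exposure fails, some risk-averse CARA DM who fits the record is sure that $x$ wins, and she strictly prefers $x$ to $s$.

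If $x\notin\mathcal K$, separation gives a vector $\mu$ with $\mu\cdot x>0\ge\mu\cdot r$ for all $r\in\mathcal K$. The cone contains every $-\mathbf e_\theta$ and every $z^i-y^i$, so after rescaling $\mu\in Q$. The risk-neutral DM with this belief fits the record and strictly prefers $x$ to $s$.

$(3\Rightarrow4)$ It suffices to prove the theorem's last sentence, and by translating the utility functions we may take $w=0$. Let $N=\{\theta:x_\theta\le0\}$. By exposure, Lemma 3.2 applies to $E=\Theta\setminus N$ and the interval $[-b-d,-b]$, so $M(-b)\le\kappa M_N(-b-d)$. Therefore
$$
\begin{aligned}
V(x)-V(x-c)&\ge\sum_{\theta\in N}\big[v_\theta(0)-v_\theta(-c)\big]\\
&\ge(c-b-d)\,M_N(-b-d)\\
&\ge A\,M(-b)\\
&\ge V(x)-V(0).
\end{aligned}
$$
The first two inequalities use monotonicity and concavity, and the last is Lemma 3.3. Thus $V(0)\ge V(x-c)$. ∎

**Proof of Corollary 2.7.** By Theorem 2.3, $\mathcal S$ is nonempty, so $p(x)$ is finite. A risk-neutral DM is willing to pay $\mu\cdot x$, and a DM whose belief has support $E$ is willing to pay $\min_{\theta\in E}x_\theta$. This proves the first claim.

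The bet $x-p(x)$ is nonpositive somewhere on each $E\in\mathcal S$, so it satisfies exposure. Its expectation is nonpositive under each $\mu\in Q$, so it lies in $\mathcal K$ by the separation argument above. Theorem 2.6 gives $s\succeq_w x-p(x)-c$, and the preference is strict at any higher price. ∎

## 4 When the Paradox Must Return

Rabin's paradox has two parts: no prize compensates for a certain finite loss, and marginal utility falls exponentially. Both have exact counterparts here.

**Proposition 4.1.** *Suppose some risk-averse DM fits the record. Let $a_*$ be the smallest coefficient among the risk-averse CARA DMs who fit it.*

1. *Fix a state $\theta$. There is a finite $\ell$ such that the safe option must remain optimal against $T\mathbf e_\theta-\ell$ for every $T>0$ if and only if no $\mu\in Q$ has $\mu_\theta>0$.*
2. *Every risk-averse DM who fits the record satisfies $\limsup_{w\to\infty}w^{-1}\log M(w)\le-a_*$, and one such DM attains equality.*

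*Proof.* The coefficient $a_*$ exists by Theorem 2.3, the compactness of $\Delta(\Theta)$, and continuity in (2).

For part 1, a risk-neutral DM with $\mu_\theta>0$ is willing to pay $\mu_\theta T$, which is unbounded. Conversely, suppose $Q$ contains no such belief. A DM who is sure of $\theta$ ranks bets just as the risk-neutral DM with that belief does, so $\{\theta\}\notin\mathcal S$. Hence $p(T\mathbf e_\theta)=0$, and by Corollary 2.7 any $\ell>c$ works.

For part 2, the CARA DM with coefficient $a_*$ attains equality. The bound is trivial if $a_*=0$, so fix $a\in(0,a_*)$. To the rows of the record and the concavity rows, add a row $0$ with
$$
f_{0\theta}=e^{-a}\mathbf 1_{[0,1)}-\mathbf 1_{[1,2)}\quad\text{for every }\theta.
$$
A CARA DM satisfies (2) in this row if and only if her coefficient is at most $a$. So no CARA DM satisfies all the rows, and Lemma 3.1 applies with $E=\Theta$.

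For a risk-averse DM who fits the record, let $H(w)=\int\rho_0(\tau)\int_0^1M(w+\tau+t)\,dt\,d\tau$. She satisfies (3) in every row other than row $0$, so
$$
0\le\sum_\theta\int g_\theta(t)\,m_\theta(w+t)\,dt\le e^{-a}H(w)-H(w+1).
$$
If $\rho_0$ vanishes to the right of $d_0$, it follows that
$$
M(k+d_0+1)\int\rho_0\ \le\ H(k)\ \le\ e^{-ak}H(0)
$$
for every positive integer $k$. As $M$ is nonincreasing, the limit superior is at most $-a$. Let $a\uparrow a_*$. ∎

One extra choice can be enough. Let $\Theta=\{0,1\}$. Suppose that at every wealth a risk-averse DM rejects the bet that wins $110$ in state $1$ and loses $100$ in state $0$. By Whitmeyer's theorem, this alone forces no paradoxical rejection. Suppose she also weakly prefers, at every wealth, a prize of $100$ in state $1$ to the same prize in state $0$. Now $Q$ is empty, and she will not risk $1600$ in state $0$ for any prize in state $1$.

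To check this, put $\psi(w)=v_1(w+100)-v_1(w)$. Concavity and the two choices give
$$
\psi(w)+0.1\,\psi(w+100)\le v_0(w)-v_0(w-100)\le\psi(w-100).
$$
So $\psi$ falls by a factor of at least $1.1$ over every $200$ of wealth. Let $\Psi=\psi(w)+\psi(w+100)$. At wealth $w$, any prize is worth at most $\Psi\sum_{j\ge0}1.1^{-j}=11\Psi$. The loss costs at least
$$
\sum_{j=0}^{15}\psi(w-100j)\ \ge\ \Psi\sum_{j=0}^{7}1.1^j\ \ge\ 11\Psi.
$$

## 5 When State Dependence Matters

The last result marks three limits of the theorems. The fee cannot be dropped, or even bounded in terms of the number of states and the largest stake in the record. Theorem 2.6 has no counterpart for acceptances. And Theorem 2.3 does not extend to strict preferences.

**Proposition 5.1.** *For every $T\ge1$, there is a record on six states, with payoffs in $[-2,2]$, with the following properties. Every state-independent risk-averse DM who fits it weakly prefers $s$ to $T(\mathbf e_5-\mathbf e_6)$ and is indifferent between $s$ and every multiple of $\mathbf e_3-\mathbf e_4$. Yet one risk-averse DM who fits it*

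1. *is willing to pay $T/10$ for $T(\mathbf e_5-\mathbf e_6)$ at wealth $0$;*
2. *for every subsidy $\sigma\ge0$, strictly prefers $s$ to $k(\mathbf e_3-\mathbf e_4)+\sigma$ at wealth $0$ once $k$ is large; and*
3. *strictly prefers $s$ to $\mathbf e_3-\mathbf e_4$ at every wealth.*

*Proof.* Let $\varepsilon=1/(4T+4)$. Counting an indifference as two weak preferences, take the record
$$
\begin{gathered}
\mathbf e_1\sim\mathbf e_2,\qquad \mathbf e_1-\mathbf e_2\sim s,\qquad \mathbf e_3\sim\mathbf e_4,\qquad 2\mathbf e_1\succeq\mathbf e_\theta\ \ (3\le\theta\le6),\\
s\succeq\mathbf e_3-\mathbf e_4+\varepsilon(\mathbf e_5-\mathbf e_6).
\end{gathered}
$$
A state-independent DM who fits it has $\mu_1=\mu_2>0$ and $\mu_3=\mu_4$. If she is risk averse, the second indifference makes her utility affine. The last choice then gives $\mu_5\le\mu_6$, which proves the first claim.

Now take the uniform belief and the following marginal utilities.

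- $u_1'=u_2'=1$.
- $u_3'=u_4'$ is continuous and strictly decreasing, tends to $2$ at $-\infty$ and to $1$ at $+\infty$, and has slope $-\varepsilon$ on $[-T-1,T+1]$.
- $u_5'$ equals $2$ below $T$ and $1$ above it.
- $u_6'$ equals $2$ below $-T$ and $1$ above it.

Only the last choice in the record needs checking. In the change it makes to $\sum_\theta u_\theta$, states $3$ and $4$ contribute $-\varepsilon$ when $|w|\le T$ and a negative amount otherwise. States $5$ and $6$ contribute at most $\varepsilon$ when $|w|\le T$ and at most $0$ otherwise. So this DM fits the record.

Her marginal utilities sum to at most $10$. At wealth $0$, the bet $T(\mathbf e_5-\mathbf e_6)$ changes $\sum_\theta u_\theta$ by $T$, and the bet $k(\mathbf e_3-\mathbf e_4)$ changes it by $-k+o(k)$. This gives parts 1 and 2. Part 3 follows from the strict concavity of $u_3$. ∎

## A Completion of the Proofs: Lemma 3.1

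An *exponential sum* is a function $a\mapsto\sum_jc_je^{-at_j}$ with finitely many terms and real $c_j,t_j$. Equivalently, it is the transform $\hat\nu$ of a finitely supported signed measure. We first combine the rows using weights that are exponential sums in $a$. We then smooth the corresponding measures until they are nonnegative.

We use Ville's theorem of the alternative. For a finite matrix $F$, either $F\mu\le0$ for some nonzero $\mu\ge0$, or there is a $\lambda$ such that all entries of $\lambda$ and of $\lambda^{\top}F$ are strictly positive. It follows from Fourier–Motzkin elimination, and so holds over every ordered field.

**Lemma A.1.** *Under the hypothesis of Lemma 3.1, there are exponential sums $q_i$ such that $q_i(a)>0$ and $\sum_{j\in J}q_j(a)\hat f_{j\theta}(a)>0$ for all $a\in\mathbb R$, $i\in J$ and $\theta\in E$.*

*Proof.* Define the open convex cone
$$
C(a)=\Big\{\lambda\in\mathbb R^J:\ \lambda_i>0\text{ for all }i,\ \ \sum_i\lambda_i\hat f_{i\theta}(a)>0\text{ for all }\theta\in E\Big\}.
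$$
By Ville's theorem over $\mathbb R$, it is nonempty for every $a$. We need a vector $q$ of exponential sums with $q(a)\in C(a)$ for all $a$.

**Step 1: large $|a|$.** As $a\to\infty$, a nonzero exponential sum is asymptotic to a single one of its terms. So the exponential sums form an integral domain ordered by eventual sign, and their fractions form an ordered field.

Since $f_{i\theta}$ is a step function, $a\hat f_{i\theta}(a)$ is an exponential sum. Apply Ville's theorem over this field to the matrix $(a\hat f_{i\theta}(a))$, and clear denominators with a positive factor. The first alternative, evaluated at a large $a$ and normalized, would give a belief satisfying (2) in every row, contrary to hypothesis. The second alternative therefore holds. It gives a vector $q^+$ of exponential sums and an $a_0>0$ such that $q^+(a)\in C(a)$ for $a\ge a_0$.

The same argument at $-\infty$, with the matrix $(-a\hat f_{i\theta}(a))$, gives $q^-$ with $q^-(a)\in C(a)$ for $a\le-a_0$, after enlarging $a_0$ if necessary.

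**Step 2: bounded $a$.** A vector in $C(a)$ belongs to $C(a')$ for all $a'$ near $a$. A partition of unity therefore gives a continuous selection from $C$ on $[-a_0-2,a_0+2]$. By compactness, every function uniformly close enough to it is also a selection. Approximating by polynomials in $e^a$ gives a vector $q^0$ of exponential sums with $q^0(a)\in C(a)$ on this interval.

**Step 3: gluing.** For large $R$, let
$$
q(a)=q^0(a)+e^{R(a-a_0-1)}q^+(a)+e^{-R(a+a_0+1)}q^-(a).
$$
Let $\ell_a$ be any of the finitely many linear forms that define $C(a)$. Applied to $q^0(a)$, $q^+(a)$ or $q^-(a)$, it gives a continuous function of $a$ that is an exponential sum, possibly divided by $a$. So there is a $B\ge1$ such that:

- all three values are at most $Be^{B|a|}$ in absolute value, for every $a$;
- $\ell_a(q^0(a))\ge1/B$ when $|a|\le a_0+2$; and
- $\ell_a(q^\pm(a))\ge e^{-B|a|}/B$ when $\pm a\ge a_0$.

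By symmetry, it suffices to consider $a\ge0$. If $a\le a_0+2$, the first term of $\ell_a(q(a))$ is at least $1/B$ and the third is $O(e^{-R})$. The second is $O(e^{-R})$ when $a\le a_0$ and positive otherwise. These bounds are uniform in $a$.

If $a\ge a_0+2$, then $a-a_0-1\ge a/(a_0+2)$, so
$$
\ell_a(q(a))\ge B^{-1}e^{Ra/(a_0+2)-Ba}-2Be^{Ba}.
$$
One sufficiently large $R$ makes $\ell_a(q(a))$ positive throughout both ranges. ∎

The next lemma is the version of the results of Pólya (1928) and Mu, Pomatto, Strack and Tamuz (2024) that we need. Let $k_n(t)=t^n(n-t)^n$ on $[0,n]$ and $k_n(t)=0$ elsewhere.

**Lemma A.2.** *Let $\nu$ be a signed measure that is finitely supported or has a step function as its density. If $\hat\nu(a)>0$ for all $a\in\mathbb R$, then $k_n*\nu\ge0$ for all sufficiently large $n$.*

*Proof.* Translate $\nu$ so that the convex hull of its support is $[0,S]$. Letting $a\to\infty$ shows that its leftmost atom or step is positive. So there is an $\eta>0$ such that $\nu$ is nonnegative on $[0,2\eta]$ and $\nu([0,\eta])>0$.

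Write $\|\nu\|$ for total variation. Choose $\varepsilon\in(0,1/2)$ so small that $\Lambda=1/\varepsilon-1/(1-\varepsilon)$ satisfies $e^{-\Lambda\eta}\|\nu\|\le\nu([0,\eta])$. On $(0,\varepsilon n]$,
$$
(\log k_n)'(t)=\frac nt-\frac n{n-t}\ge\Lambda.
$$
For $t\le\varepsilon n$, it follows that $k_n$ is nondecreasing on $(-\infty,t]$ and that $k_n(t-2\eta)\le e^{-\Lambda\eta}k_n(t-\eta)$. Hence
$$
(k_n*\nu)(t)\ge k_n(t-\eta)\,\nu([0,\eta])-k_n(t-2\eta)\,\|\nu\|\ge0.
$$
Applying this to the reflection of $\nu$, and shrinking $\varepsilon$ if necessary, covers $t\ge(1-\varepsilon)n+S$.

For the remaining $t$ and large $n$, the interval $[t-S,t]$ lies in $[\varepsilon n/2,(1-\varepsilon/2)n]$. There $(\log k_n)'$ is bounded independently of $n$, and $(\log k_n)''=O(1/n)$. With $a=(\log k_n)'(t)$, Taylor's theorem gives, uniformly in these $t$,
$$
\frac{(k_n*\nu)(t)}{k_n(t)}=\int e^{-a\tau+O(1/n)}\,d\nu(\tau)=\hat\nu(a)+O(1/n).
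$$
This is positive for large $n$, because $\hat\nu$ is bounded away from zero on compact sets. ∎

**Proof of Lemma 3.1.** Take $q_i=\hat\nu_i$ from Lemma A.1. For each $\theta\in E$, the step function $h_\theta=\sum_i\nu_i*f_{i\theta}$ has transform $\sum_iq_i\hat f_{i\theta}>0$. Choose $n$ large enough that Lemma A.2 applies to every $\nu_i$ and every $h_\theta$, and set $\rho_i=k_n*\nu_i$.

Then $\rho_i$ and $g_\theta=k_n*h_\theta$ are continuous, compactly supported and nonnegative. Their integrals are $q_i(0)\int k_n$ and $\hat h_\theta(0)\int k_n$, which are positive. ∎
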